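\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\def\X{\mathbb{X}}
\def\Y{\mathbb{Y}}
\def\A{\mathbb{A}}
\def\P{\mathbf{P}}
\def\E{\mathbb{E}}
\def\bE{\bar{\mathbb{E}}}
\def\W{\mathcal{W}}
\def\G{\mathcal{G}}
\def\HH{\mathcal{H}}
\def\F{\mathcal{F}}
\def\ee{\varepsilon}

\begin{document}

\title{Average-Cost Optimality Equations for POMDPs\\ with Wasserstein-Contracting Hidden States}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Average-cost optimality equations for weakly continuous Markov decision processes are usually derived from boundedness and semi-equicontinuity assumptions on the discounted relative value functions. This paper derives such properties from the data of a partially observable Markov decision process (POMDP) with a Polish hidden state space, a compact action set, and standard continuity properties. The hidden chain needs neither a density nor a minorization.

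Suppose that, under each action, the hidden transition probability contracts a metric $d\le1$ by a factor $\theta<1$ in the Wasserstein sense, and that the observation kernel has a concave modulus of continuity $\omega$ in total variation. If $\prod_{n\ge1}(1-\omega(\theta^n))>0,$ then the optimality equation has a bounded continuous solution for every bounded cost that is uniformly Lipschitz in the hidden state. The condition is sharp: for each pair $(\theta,\omega)$ violating it, there is such a POMDP with no bounded solution. If $\omega$ is Lipschitz and $\omega(\theta)<1,$ uniform contraction can be replaced with the one-step conditions of the weak Harris theorem, and weighted H\"older costs may grow as the square root of the Lyapunov function. The proofs use a new merging estimate for posterior distributions started from different, possibly mutually singular, priors.
\end{abstract}

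\section{Introduction}

For a Markov decision process (MDP) with one-step cost $\bar c$ and transition probability $q,$ the average-cost optimality equation (ACOE) is
\begin{equation}\label{acoe}
w+u(z)=\min_{a\in\A}\Big[\bar c(z,a)+\int u(z')\,q(dz'|z,a)\Big].
\end{equation}
For weakly continuous $q,$ pointwise boundedness of the discounted relative value functions (Assumption~\textbf{B}) leads to the corresponding inequality \cite{FKZ12}. Feinberg, Kasyanov, and Liang \cite[Theorem~7.5]{FKL} obtained the equation by also requiring these functions to be lower semi-equicontinuous, convergent, and asymptotically uniformly integrable (Assumption~\textbf{LEC}). These assumptions concern unknown functions, and it remains to determine for which models they hold.

A central class of weakly continuous MDPs consists of the belief MDPs of POMDPs \cite{FKZ16}. For finite hidden state spaces, the ACOE is known under reachability and accessibility conditions \cite{Pla,HCA,Hsu}. For general spaces, Borkar and Budhiraja \cite{BB} assume a positive transition density, and Stettner \cite{Ste} assumes uniformly equivalent transition probabilities. The results closest to ours are due to Demirci, Kara, and Y\"uksel \cite{DKY,DKY2}; see also \cite{KY}. They prove the ACOE on compact spaces when the Lipschitz constants of the model are small enough to make $q$ a one-step Wasserstein contraction. These conditions leave out basic models, such as a stable linear system driven by discrete noise and observed through an accurate noisy sensor. In such a model, posteriors started from different priors can remain mutually singular forever.

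This paper treats hidden chains that forget their initial states only in the weak sense. Let $\theta$ be the contraction factor of the hidden chain and $\omega$ be the modulus of continuity of the observation kernel. We show that solvability of the ACOE in bounded functions, for the whole class of POMDPs with these parameters, is decided by the number
\begin{equation}\label{delta}
\delta:=\prod_{n=1}^\infty\big(1-\omega(\theta^n)\big).
\end{equation}
For compact action sets and bounded Lipschitz costs, Assumption~\textbf{B} and the ACOE with a bounded solution hold throughout the class if and only if $\delta>0$ (Corollary~\ref{cor:iff}). Positivity of $\delta$ means that $\omega(\theta)<1$ and that the Dini integral $\int_0^1\omega(s)s^{-1}ds$ is finite. Thus $\omega$ can be arbitrarily steep at zero. On the other hand, continuity in total variation is not enough, even if all observation laws have a large common part (Example~\ref{ex}). For Lipschitz $\omega$ with $\omega(\theta)<1,$ we also prove the ACOE with unbounded costs under the drift and local contraction conditions of Hairer, Mattingly, and Scheutzow \cite{HMS} (Theorem~\ref{thm:acoe}).

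Several earlier ideas are used. Boyen and Koller \cite{BK} showed that Dobrushin's condition makes the relative entropy between two filters contract in the mean. Contraction of divergences can be proved by integrating over linear combinations of two measures; see Del Moral et al.~\cite{DLM}. Section~\ref{sec:merge} develops a transport version of this device, with weights taken from \cite{HM,HMS}. Qualitative filter stability for uncontrolled signals that are ergodic only in a weak sense was proved by Tong and van Handel \cite{TvH}. Section~\ref{sec:rel} uses the linear pieces of the value function, as in \cite{SS}, and compares best and worst priors, as in \cite{Pla,HCA}. Summable moduli go back to Doeblin and Fortet \cite{DF}.

Section~\ref{sec:known} contains the model, two known results, and the assumptions. Section~\ref{sec:merge} deals with merging of posteriors, and Section~\ref{sec:rel} with discounted relative value functions. Section~\ref{sec:acoe} proves the ACOE, and Section~\ref{sec:appl} applies it to state-space models.

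\section{Known Results for POMDPs and Contraction Conditions}\label{sec:known}

Let $(\X,d)$ be a complete separable metric space with $d\le1,$ let $\Y$ be a Borel subset of a Polish space, and let $\A$ be a compact metric space. We write $\sigma(f):=\int f\,d\sigma.$ For probabilities $\nu,\nu'$ we set $\|\nu-\nu'\|:=\sup_B|\nu(B)-\nu'(B)|\in[0,1].$ Weak convergence in the space $\P(\X)$ of probabilities on $\X$ is metrized by the Wasserstein distance
\[
\W(z,z'):=\min_\nu\int d(x,x')\,\nu(dx,dx')=\sup_f\,[z(f)-z'(f)],
\]
where $\nu$ runs over couplings of $z$ and $z',$ and $f:\X\to[0,1]$ over $1$-Lipschitz functions.

The hidden state $x_0$ has a prior distribution $z.$ At each epoch $t=0,1,\ldots,$ an action $a_t$ is chosen on the basis of $y_1,\ldots,y_t$ and the earlier actions, and the cost $c(x_t,a_t)$ is incurred. Then $x_{t+1}$ is drawn from $T(\cdot|x_t,a_t),$ and $y_{t+1}$ is drawn from $Q(\cdot|a_t,x_{t+1}).$ A nonrandomized policy, that is, a sequence of Borel maps $\Y^t\to\A,$ is called a \emph{plan}. For a policy $\pi$ and $\alpha\in[0,1),$ let
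\[
v^\pi_\alpha(z):=\E^\pi_z\sum_{t=0}^\infty\alpha^tc(x_t,a_t),\qquad
v^\pi_{N,1}(z):=\E^\pi_z\sum_{t=0}^{N-1}c(x_t,a_t),
\]
and let $w_1^\pi(z):=\limsup_{N}v^\pi_{N,1}(z)/N.$ The infima over all policies are denoted by $v_\alpha(z),$ $v_{N,1}(z),$ and $w_1(z).$

There is a Borel map $H:\P(\X)\times\A\times\Y\to\P(\X)$ such that the recursion $z_0=z,$ $z_{t+1}=H(z_t,a_t,y_{t+1})$ gives the posterior distribution of $x_t.$ We fix one such map. The \emph{belief MDP} has the cost $\bar c(z,a):=z(c(\cdot,a)).$ Its transition probability $q(\cdot|z,a)$ is the law of $z_1$ when $z_0=z$ and $a_0=a.$ The following assumption is in force throughout the paper.

\medskip\noindent
\textbf{Assumption PW.} The kernel $T$ is weakly continuous on $\X\times\A,$ the kernel $Q$ is continuous in total variation on $\A\times\X,$ and $c:\X\times\A\to[0,\infty)$ is lower semi-continuous.

\begin{theorem}[{Discounted POMDPs; Feinberg et al.~\cite[Section~3]{FKZ16}}]\label{thm:disc}
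The kernel $q$ is weakly continuous, the functions $\bar c$ and $v_\alpha$ are lower semi-continuous, and
\begin{equation}\label{dcoe}
v_\alpha(z)=\min_{a\in\A}\Big[\bar c(z,a)+\alpha\int v_\alpha(z')\,q(dz'|z,a)\Big].
\end{equation}
The minimum is attained by a Borel map $\phi_\alpha:\P(\X)\to\A.$ The plan $\pi^z$ defined by $a_t=\phi_\alpha(z_t),$ $z_0=z,$ is $\alpha$-discount optimal for the prior $z.$
\end{theorem}

Real-valued functions $f_n$ on a metric space are \emph{lower semi-equicontinuous} if, for each point $s$ and each $\ee>0,$ the inequalities $f_n(s')>f_n(s)-\ee$ hold for all $n$ on one neighborhood of $s.$

\begin{theorem}[{Fatou's lemma in its classic form; \cite[Corollary~4.2]{FKL}}]\label{thm:fatou}
Let probabilities $\mu_n$ on a metric space converge weakly to $\mu.$ If the functions $f_n$ are lower semi-equicontinuous and uniformly bounded below, then $\mu(\liminf_nf_n)\le\liminf_n\mu_n(f_n).$
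\end{theorem}

\begin{definition}[Modulus]
A \emph{modulus} is a continuous concave nondecreasing function on $[0,1]$ that vanishes at $0.$
\end{definition}

For $\theta\in(0,1)$ and a modulus $\omega\le1,$ consider the inequalities
\begin{align}
\W\big(T(\cdot|x,a),T(\cdot|x',a)\big)&\le\theta\,d(x,x'),\qquad a\in\A,\label{contr}\\
\|Q(\cdot|a,x)-Q(\cdot|a,x')\|&\le\omega(d(x,x')),\qquad a\in\A.\label{obs}
\end{align}

\noindent
\textbf{Assumption C.} There are $\theta\in(0,1),$ a modulus $\omega\le1,$ a continuous function $V:\X\to[1,\infty),$ and constants $\gamma\in[0,1),$ $b>0,$ and $R>2b/(1-\gamma)$ such that:

(i) $\int V(\xi)\,T(d\xi|x,a)\le\gamma V(x)+b$ for all $x$ and $a;$

(ii) \eqref{contr} holds if $d(x,x')<1$ or if $x,x'\in S:=\{V\le R\};$

(iii) \eqref{obs} holds for all $x,x',$ and the number $\delta$ in \eqref{delta} is positive.

\medskip
The pairs $(x,x')$ described in (ii) are called \emph{contracting}. Conditions (i) and (ii) are controlled versions of the conditions of the weak Harris theorem \cite{HMS}. We consider two strengthenings of Assumption~\textbf{C}, a uniform one and a local one.

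\medskip\noindent
\textbf{Assumption UC.} Assumption~\textbf{C} holds with $V\equiv1,$ so that all pairs are contracting. The cost $c$ is bounded, and $|c(x,a)-c(x',a)|\le\omega_c(d(x,x'))$ for a modulus $\omega_c$ with $\sum_n\omega_c(\theta^n)<\infty.$

\medskip\noindent
\textbf{Assumption LC.} Assumption~\textbf{C} holds, and there are constants $L$ and $c_0$ such that $\omega(s)\le Ls,$ $c(x,a)\le c_0V(x)^{1/2},$ and
\[
|c(x,a)-c(x',a)|\le c_0\big[d(x,x')(V(x)+V(x'))\big]^{1/2}.
\]

Let $\P_V:=\{z\in\P(\X):z(V)<\infty\},$ with the metric $\W.$ By Assumption~\textbf{C}(i), for $z\in\P_V,$ $a\in\A,$ and each policy $\pi,$
\begin{equation}\label{mom}
\int z'(V)\,q(dz'|z,a)\le\gamma z(V)+b,\qquad \E_z^\pi z_t(V)\le z(V)+\frac b{1-\gamma}.
\end{equation}
In particular, the belief MDP does not leave $\P_V.$ Also, $1\le\inf V\le b/(1-\gamma)<R/2.$ Below, $C$ denotes finite constants that may change from line to line. They depend only on the model, and not on discount factors, priors, plans, or time.

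\section{Merging of Posterior Distributions}\label{sec:merge}

Fix a plan $\pi$ and priors $z,z'\in\P_V.$ Let $P$ and $P'$ be the corresponding laws of $(y_1,y_2,\ldots),$ and let $z_n$ and $z_n'$ be the two posteriors computed from the same observations. Denote by $\bE$ the expectation with respect to $\bar P:=(P+P')/2.$ Let $\ell_n$ and $\ell_n'$ be the densities of $P$ and $P'$ with respect to $\bar P$ on $\F_n:=\sigma(y_1,\ldots,y_n).$ They are $\bar P$-martingales, and $\ell_n+\ell'_n=2.$ Define
\[
k_n:=\min\{\ell_n,\ell_n'\},\qquad \Delta_n:=\bE\big[k_n\W(z_n,z_n')\big],\qquad \delta_0:=(1-\theta)\delta.
\]
Thus $\Delta_n$ is the distance between the posteriors, integrated over the common part of the two laws of observations.

\begin{theorem}[Merging of posteriors]\label{thm:merge}
Let Assumption~\textbf{C} hold. Then:
\begin{itemize}
\item[\rm(i)] $\bE k_n\ge\delta_0\,z(S)z'(S)$ for all $n;$
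\item[\rm(ii)] if $V\equiv1,$ then $\sum_{n=0}^\infty\Delta_n^2\le2/\delta_0;$
\item[\rm(iii)] if $\omega(s)\le Ls,$ then there is $\rho\in(0,1),$ depending only on the model, such that
\[
\Delta_n\le C\rho^n\big[\W(z,z')\,z(V)\,z'(V)\big]^{1/8},\qquad n=0,1,\ldots.
\]
\end{itemize}
\end{theorem}

\begin{remark}
If $P\ll P',$ then $\lim_nk_n>0$ $P$-a.s. In this case (iii) implies that $\W(z_n,z'_n)\to0$ exponentially fast $P$-a.s. The priors themselves may be mutually singular.
\end{remark}

The proof needs two lemmas on one step of the process. For a Borel function $f\ge0$ on $\Y\times\X$ with $\sup_yf(y,\xi)<\infty$ for each $\xi,$ let
\[
Q^af(\xi):=\int f(y,\xi)\,Q(dy|a,\xi),\qquad K^af(x):=\int Q^af(\xi)\,T(d\xi|x,a).
\]
Let $s=d(\xi,\xi').$ By \eqref{obs}, the probabilities $Q(\cdot|a,\xi)$ and $Q(\cdot|a,\xi')$ have a common part of mass $1-\omega(s).$ Hence
\begin{equation}\label{split}
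Q^af(\xi)-Q^af(\xi')\le\omega(s)\sup_yf(y,\xi)+(1-\omega(s))\sup_y\,[f(y,\xi)-f(y,\xi')].
\end{equation}

For $s\in[0,1]$ set
\begin{gather*}
\Gamma(s):=\prod_{n=1}^\infty(1-\omega(\theta^ns)),\\
\psi(s):=1-(1-s)\Gamma(s),\qquad\psi_1(s):=1-(1-\theta s)\Gamma(s).
\end{gather*}
The product converges uniformly, $\Gamma\ge\Gamma(1)=\delta,$ and $\Gamma(s)=(1-\omega(\theta s))\Gamma(\theta s).$ Products of nonnegative nonincreasing convex functions are convex. Therefore $1-\Gamma,$ $\psi,$ $\psi_1,$ and $\tilde\psi:=\omega+(1-\omega)\psi$ are moduli. They satisfy
\begin{equation}\label{psi}
\begin{gathered}
\tilde\psi(\theta s)=\psi_1(s),\qquad \psi_1(s)+\delta_0s\le\psi(s),\qquad s\le\psi(s),\\
\psi(1)=1,\qquad\psi_1(1)=1-\delta_0.
\end{gathered}
\end{equation}
For a modulus $\chi,$ let $\G_\chi$ be the set of functions $f:\X\to[0,1]$ with $|f(x)-f(x')|\le\chi(d(x,x')).$ We write $\G_0$ if $\chi(s)=s.$ For a family $\G$ of functions on $\X,$ a Borel function $f$ on $\Y\times\X$ is called \emph{$\G$-valued} if $f(y,\cdot)\in\G$ for all $y.$

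\begin{lemma}\label{lm:one}
Let Assumption~\textbf{C} hold, and let $f$ be $\G_\psi$-valued. Then $K^af\in\G_\psi,$ and $|K^af(x)-K^af(x')|\le\psi_1(d(x,x'))$ for contracting pairs.
\end{lemma}

\begin{proof}
By \eqref{split}, $Q^af(\xi)-Q^af(\xi')\le\tilde\psi(d(\xi,\xi')).$ For a contracting pair, integrate this inequality over an optimal coupling in \eqref{contr}. Jensen's inequality gives the bound $\tilde\psi(\theta d(x,x'))=\psi_1(d(x,x')).$ For the other pairs, $\psi(d(x,x'))=1.$
\end{proof}

To deal with unbounded $V,$ consider the metric $\varrho:=\psi(d)^{1/2}.$ For $\beta>0$ let $U:=(1+\beta V)^{1/2},$ and let $\HH$ be the set of functions $f$ on $\X$ such that
\[
0\le f\le U\qquad\text{and}\qquad f(x)-f(x')\le\varrho(x,x')U(x),\quad x,x'\in\X.
\]
When $d(x,x')=1,$ the second condition follows from the first one.

\begin{lemma}\label{lm:weight}
Let Assumption~\textbf{C} hold and $\omega(s)\le Ls.$ There exist positive numbers $\beta,\kappa,r$ with $\kappa r<1$ and a bounded continuous function $h$ with the following property. For each $a\in\A$ and each $\HH$-valued $f,$ the function $g:=K^af$ belongs to $\kappa\HH,$ and at least one of the functions $g$ and $g-h$ belongs to $r\HH.$
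\end{lemma}

\begin{proof}
We have $\psi(s)\le s+1-\Gamma(s)\le L_1s,$ where $L_1:=1+L/(1-\theta).$ By \eqref{psi}, $\psi_1\le\zeta^2\psi$ with $\zeta:=(1-\delta_0/L_1)^{1/2}<1.$ Define
\begin{gather*}
\kappa:=(1+\beta b)^{1/2},\qquad r:=\Big(\frac{1+\beta\gamma R+\beta b}{1+\beta R}\Big)^{1/2},\qquad U_S:=(1+\beta R)^{1/2},\\
\ee:=(\kappa-r)U_S,\qquad \eta:=(1-\zeta)/2.
\end{gather*}
As $\beta\downarrow0,$ the numbers $\kappa,$ $r,$ and $U_S$ tend to $1,$ and $\ee\to0.$ Moreover, $\kappa^2r^2=1-\beta((1-\gamma)R-2b)+O(\beta^2).$ So we can fix $\beta$ such that
\begin{equation}\label{beta}
\kappa r<1,\qquad r-\zeta\kappa-\eta\kappa U_S\ge\ee,\qquad\zeta\kappa+\ee/\eta\le r.
\end{equation}
Let $h(x):=\ee\,(1-\varrho(x,S)/\eta)^+.$

By Assumption~\textbf{C}(i), the integral $\int U^2(\xi)\,T(d\xi|x,a)$ is at most $\kappa^2U^2(x)$ on $\X,$ and at most $r^2U^2(x)$ outside $S.$ Thus
\begin{equation}\label{g1}
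0\le g\le\kappa U\ \text{ on }\X,\qquad g\le rU\ \text{ outside }S.
\end{equation}
By \eqref{split} and concavity of the square root,
\[
Q^af(\xi)-Q^af(\xi')\le U(\xi)\,\tilde\psi(d(\xi,\xi'))^{1/2}.
\]
For a contracting pair, we integrate over an optimal coupling and apply the Cauchy--Schwarz and Jensen inequalities. This yields
\begin{equation}\label{g2}
g(x)-g(x')\le\kappa U(x)\,\psi_1(d(x,x'))^{1/2}\le\zeta\kappa\,\varrho(x,x')U(x).
\end{equation}
Hence $g\in\kappa\HH.$ If $g\le rU$ on $S,$ then $g\in r\HH$ because $\zeta\kappa\le r.$

Suppose now that $g(x^*)>rU(x^*)$ for some $x^*\in S.$ By \eqref{g2}, $g\ge r-\zeta\kappa$ on $S.$ If $h(x)>0,$ then $\varrho(x',x)<\eta<1$ for some $x'\in S,$ and the pair $(x',x)$ is contracting. Therefore
\[
g(x)\ge r-\zeta\kappa-\eta\kappa U_S\ge\ee\ge h(x).
\]
Thus $g-h\ge0$ on $\X.$ On $S$ we have $g-h\le\kappa U-\ee\le rU,$ and outside $S$ the bound $g-h\le rU$ follows from \eqref{g1}. Finally, $h$ is $(\ee/\eta)$-Lipschitz for $\varrho.$ So \eqref{beta} and \eqref{g2} give $(g-h)(x)-(g-h)(x')\le r\varrho(x,x')U(x)$ whenever $d(x,x')<1.$ Hence $g-h\in r\HH.$
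\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:merge}]
(i) The case $n=0$ is trivial. Let $n\ge1$ and $B\in\F_n,$ and let $f(x)$ be the probability of $B$ under $\pi$ when $x_0=x.$ The function $f$ is obtained from the indicator of $B$ by $n$ successive applications of the operators $K^{a_t}.$ By Lemma~\ref{lm:one}, $f(x)-f(x')\le1-\delta_0$ on $S\times S.$ Integration with respect to $z\otimes z'$ gives $P(B)-P'(B)\le1-\delta_0z(S)z'(S).$ The supremum of the left-hand side over $B$ equals $1-\bE k_n.$

The remaining statements have two common steps. For $\lambda\in[0,1]$ consider the random signed measures
\[
\sigma_n=\sigma_n^\lambda:=(1-\lambda)\ell_nz_n-\lambda\ell_n'z_n'.
\]
For $\G\in\{\G_0,\G_\psi,\G_{\psi_1},\HH\}$ let
\[
D_\G(\sigma):=\sup_{f\in\G}\sigma(f)\ge0,\qquad N_\G(\sigma):=\min\{D_\G(\sigma),D_\G(-\sigma)\}.
\]
Each of these families is equicontinuous and dominated by a multiple of $V.$ Since $\X$ is separable, it has a countable subset $\{f_i\}$ that is sequentially dense for pointwise convergence. By dominated convergence, $D_\G(\sigma)=\sup_i\sigma(f_i)$ if $|\sigma|(V)<\infty.$ In particular, $D_\G(\pm\sigma_n)$ are random variables.

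\emph{Step 1: one transition.} Let $\Psi$ be a functional such that $\Psi(\pm\sigma_n)$ are $\F_n$-measurable. Suppose that $\sigma(K^af)\le\Psi(\sigma)$ for all $a,$ all $\G$-valued $f,$ and all $\sigma$ with $|\sigma|(V)<\infty.$ We claim that
\begin{equation}\label{step}
\bE[D_\G(\pm\sigma_{n+1})\,|\,\F_n]\le\Psi(\pm\sigma_n).
\end{equation}
Fix $\ee>0.$ Let $f(y_1,\ldots,y_{n+1},\cdot)$ be the first $f_i$ with $\sigma_{n+1}(f_i)>D_\G(\sigma_{n+1})-\ee,$ and let it be $f_1$ on the null set where $|\sigma_{n+1}|(V)=\infty.$ For $B\in\F_n,$
\[
\bE[\mathbf 1_B\,\sigma_{n+1}(f)]=\bE[\mathbf 1_B\,\sigma_n(K^{a_n}f)],
\]
where $K^{a_n}$ acts with $y_1,\ldots,y_n$ fixed. Indeed, both sides equal $((1-\lambda)\E^\pi_z-\lambda\E^\pi_{z'})[\mathbf 1_Bf(y_1,\ldots,y_{n+1},x_{n+1})].$ Letting $\ee\downarrow0$ proves \eqref{step} with the plus sign. The other sign is treated in the same way.

\emph{Step 2: integration over $\lambda.$} The function $\lambda\mapsto N_{\G_0}(\sigma^\lambda_n)$ is nonnegative and $2$-Lipschitz, and it vanishes at $0$ and $1.$ At $\lambda=\ell_n/2$ we have $\sigma_n^\lambda=\frac12\ell_n\ell_n'(z_n-z_n').$ So the value of the function at this point is
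\[
p:=\tfrac12\ell_n\ell_n'\W(z_n,z_n')\ge\tfrac12k_n\W(z_n,z_n').
\]
The region under its graph contains a triangle with height $p$ and base $p.$ By Jensen's inequality,
\begin{equation}\label{area}
\Delta_n^2\le4\,\bE p^2\le8\int_0^1\bE N_{\G_0}(\sigma_n^\lambda)\,d\lambda.
\end{equation}

(ii) Each family $\G_\chi$ is invariant under $f\mapsto1-f.$ Hence $N_{\G_\chi}(\sigma)=D_{\G_\chi}(\sigma)-\sigma(\X)^+.$ All pairs are contracting, so Lemma~\ref{lm:one} allows us to use \eqref{step} with $\G=\G_\psi$ and $\Psi=D_{\G_{\psi_1}}.$ Since $\sigma_n(\X)^+$ is a submartingale,
\begin{equation}\label{diss1}
\bE N_{\G_\psi}(\sigma_{n+1})\le\bE N_{\G_{\psi_1}}(\sigma_n).
\end{equation}
Next we show that
\begin{equation}\label{diss2}
N_{\G_{\psi_1}}(\sigma)+\delta_0N_{\G_0}(\sigma)\le N_{\G_\psi}(\sigma).
\end{equation}
By symmetry, we may assume that $\sigma(\X)\le0.$ Then $N_\G(\sigma)=D_\G(\sigma)$ for all three families. Let $f\in\G_{\psi_1}$ and $f_0\in\G_0.$ By \eqref{psi}, the function $g:=f+\delta_0f_0-\inf(f+\delta_0f_0)$ belongs to $\G_\psi.$ Moreover, $\sigma(g)\ge\sigma(f)+\delta_0\sigma(f_0).$ This proves \eqref{diss2}.

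Inequalities \eqref{diss1} and \eqref{diss2} imply
\[
\delta_0\sum_{n=0}^\infty\bE N_{\G_0}(\sigma_n^\lambda)\le N_{\G_\psi}(\sigma_0^\lambda)\le\min\{\lambda,1-\lambda\}.
\]
Statement (ii) now follows from \eqref{area}.

(iii) By Lemma~\ref{lm:weight}, inequality \eqref{step} holds for $\G=\HH$ with
\[
\Psi(\sigma)=\min\{\kappa D_\HH(\sigma),\ rD_\HH(\sigma)+\sigma(h)^+\}.
\]
At least one of the numbers $\sigma(h)$ and $-\sigma(h)$ is nonpositive. Hence $\Psi(\sigma)\Psi(-\sigma)\le\kappa rF(\sigma)^2,$ where
\[
F(\sigma):=[D_\HH(\sigma)D_\HH(-\sigma)]^{1/2}.
\]
The conditional Cauchy--Schwarz inequality gives $\bE F(\sigma_n)\le(\kappa r)^{n/2}F(\sigma_0).$ Since $\G_0\subset\HH,$ we have $N_{\G_0}\le F.$

It remains to estimate $F(\sigma_0^\lambda).$ If $\lambda\ge1/2,$ then $\sigma_0^\lambda\le(1-\lambda)(z-z').$ An optimal coupling of $z$ and $z'$ then shows that
\[
D_\HH(\sigma_0^\lambda)\le[L_1\W(z,z')\,z(U^2)]^{1/2}.
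\]
Also, $D_\HH(-\sigma_0^\lambda)\le z'(U^2)^{1/2}.$ The case $\lambda\le1/2$ is symmetric. In both cases $F(\sigma_0^\lambda)\le C[\W(z,z')z(V)z'(V)]^{1/4}.$ By \eqref{area}, statement (iii) holds with $\rho=(\kappa r)^{1/4}.$
\end{proof}

\section{Boundedness and Equicontinuity of Discounted Relative Value Functions}\label{sec:rel}

Let $Z_*:=\{z:z(V)\le R/2\}.$ This set is nonempty, and $z(S)\ge1/2$ for $z\in Z_*.$ Define
\[
m_\alpha:=\inf_{z\in Z_*}v_\alpha(z),\qquad u_\alpha:=v_\alpha-m_\alpha,\qquad w_\alpha:=(1-\alpha)m_\alpha,
\]
and $M_\alpha:=\sup_{z\in Z_*}u_\alpha(z).$ Under Assumption~\textbf{UC} or \textbf{LC}, \eqref{mom} shows that $v_\alpha(z)\le Cz(V)^{1/2}/(1-\alpha).$ Hence $M_\alpha<\infty$ and $0\le w_\alpha\le C.$ If $V\equiv1,$ then $Z_*=\P(\X),$ and $u_\alpha$ is the discounted relative value function of \cite{FKL}.

For $z,z'\in\P_V$ we use the notation of Section~\ref{sec:merge} with the plan $\pi=\pi^z,$ and we set
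\[
e_n:=\bE\big[k_n(u_\alpha(z_n')-u_\alpha(z_n))\big].
\]
Here and below, a product with a zero density is zero. By \eqref{dcoe},
\begin{equation}\label{dp}
\begin{aligned}
w_\alpha+u_\alpha(z_n)&=\bar c(z_n,a_n)+\alpha\E^\pi_z[u_\alpha(z_{n+1})|\F_n]&&P\text{-a.s.},\\
w_\alpha+u_\alpha(z'_n)&\le\bar c(z'_n,a_n)+\alpha\E^\pi_{z'}[u_\alpha(z'_{n+1})|\F_n]&&P'\text{-a.s.}
\end{aligned}
\end{equation}
We iterate these relations, subtract them, and use $c\ge0.$ The result is
\begin{equation}\label{comp}
\begin{aligned}
u_\alpha(z')-u_\alpha(z)\le v^\pi_{n,1}(z')+\alpha^n\Big(e_n&+\bE[(\ell_n'-k_n)u_\alpha(z_n')]\\
&-\bE[(\ell_n-k_n)u_\alpha(z_n)]\Big).
\end{aligned}
\end{equation}

\subsection{Uniformly contracting hidden chains}

\begin{theorem}[Relative values under the Dini condition]\label{thm:uc}
Let Assumption~\textbf{UC} hold. There are a constant $C$ and a modulus $\chi_0$ such that, for all $\alpha\in[0,1)$ and $z,z'\in\P(\X),$
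\begin{gather*}
0\le u_\alpha(z)\le C,\qquad|u_\alpha(z)-u_\alpha(z')|\le\chi_0(\W(z,z')),\\
v_\alpha^{\pi^z}(z')\le v_\alpha(z')+C.
\end{gather*}
\end{theorem}

By the last inequality, the loss caused by a wrong prior is bounded uniformly in the discount factor. The next example shows that the condition $\delta>0$ cannot be weakened for any $\theta$ and $\omega.$ It combines a sign symmetry, as in the filtering counterexamples in \cite{Kai,RvH}, with a renewal construction of the kind used in \cite{CFF}.

\begin{example}\label{ex}
Fix $\theta\in(0,1)$ and a modulus $\omega\le1.$ Let $\X=\{-1,1\}^{\{0,1,\ldots\}},$ and let $d(x,x')=\theta^n,$ where $n$ is the first index at which $x$ and $x'$ differ. Let $\A=\{-1,1\}$ and $c(x,a)=\mathbf 1\{a\ne x(0)\}.$ This cost is $1$-Lipschitz in $x.$

The state at epoch $t$ is $x_t=(\xi_t,\xi_{t-1},\ldots),$ where $\xi_1,\xi_2,\ldots$ are fair signs, independent of each other and of $x_0.$ Using the same new sign for two states shows that \eqref{contr} holds for all pairs. The observation $y_t$ is the possibly empty word
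\[
(\xi_t\xi_{t-1},\ \xi_t\xi_{t-2},\ \ldots,\ \xi_t\xi_{t-l_t}).
\]
The lengths $l_t$ are i.i.d.\ and independent of the signs, with $\Pr(l_t\ge n)=\omega(\theta^n)$ for $n\ge1.$ If $d(x,x')=\theta^n,$ then $x$ and $x'$ produce the same word unless its length is at least $\max\{n,1\}.$ Thus \eqref{obs} and Assumption~\textbf{PW} hold. We take $V\equiv1.$

Let $z^\circ$ be the uniform prior. Reversing all signs preserves their joint law and all observations. So each guess is wrong with probability $1/2.$ Hence $v_\alpha(z^\circ)=\frac1{2(1-\alpha)}$ and $w_1(z^\circ)=\frac12.$

Now let the prior $z$ be concentrated at one point. Call $0$ a decoding epoch. If $\tau$ is a decoding epoch, the next one is the first $t>\tau$ with $l_t\ge t-\tau.$ At each decoding epoch the sign $\xi_t=(\xi_t\xi_\tau)\xi_\tau$ is known. Choose $a_t=\xi_t$ at decoding epochs and $a_t=1$ otherwise. Decoding epochs are independent of the signs, so
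\[
u_\alpha(z^\circ)\ge v_\alpha(z^\circ)-v_\alpha(z)\ge\frac12\sum_{t=0}^\infty\alpha^t\Pr(t\text{ is a decoding epoch}).
\]
Decoding epochs form a possibly terminating renewal process. A gap exceeds $n$ with probability $p_n:=\prod_{i=1}^n(1-\omega(\theta^i)),$ and it is infinite with probability $\delta.$ The expected number of decoding epochs is therefore $1/\delta,$ and
\begin{equation}\label{lower}
\liminf_{\alpha\uparrow1}u_\alpha(z^\circ)\ge\frac1{2\delta}.
\end{equation}
If $\delta=0,$ the right-hand side is infinite, and Assumption~\textbf{B} fails.

If $\sum_np_n<\infty,$ then decoding epochs have a positive density, and $w_1(z)<w_1(z^\circ).$ This is the case for the modulus $\omega(s)=\min\{1/2,\,L/(2-\ln s)\}$ with $L>\ln(1/\theta).$ For this modulus, $Q$ is continuous in total variation and the empty word has probability at least $1/2$ in every state. Nevertheless, the optimal average cost depends on the prior.\hfill$\square$
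\end{example}

\begin{proof}[Proof of Theorem~\ref{thm:uc}]
Fix $\alpha$ and write $M=M_\alpha.$ Let $j(z,x)+m_\alpha$ be the discounted cost of the plan $\pi^z$ when $x_0=x.$ The function $j$ is bounded. It is Borel because $(z_t,x_t)$ is a Markov chain with a Borel kernel. We have
\begin{equation}\label{lin}
\int j(z,x)\,z'(dx)=v_\alpha^{\pi^z}(z')-m_\alpha\ge u_\alpha(z')\ge0,
\end{equation}
and the first inequality is an equality for $z'=z.$ In particular, $0\le j\le\Lambda:=\sup j<\infty.$ With $a=\phi_\alpha(z)$ and $f(y,\xi)=j(H(z,a,y),\xi),$
\begin{equation}\label{jrec}
j(z,x)=c(x,a)-w_\alpha+\alpha K^af(x).
\end{equation}

\emph{Step 1: a modulus in terms of $M.$} Let
\[
\Omega(s):=\sum_{n=0}^\infty\omega_c(\theta^ns),\qquad\chi:=\Omega+\Lambda(1-\Gamma).
\]
Let $\eta\in[0,\infty)$ be the supremum of $j(z,x)-j(z,x')-\chi(d(x,x'))$ over all $z,x,x'.$ By \eqref{split}, for $s=d(\xi,\xi'),$
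\[
Q^af(\xi)-Q^af(\xi')\le\Omega(s)+\Lambda\big[1-(1-\omega(s))\Gamma(s)\big]+\eta.
\]
The right-hand side is concave and nondecreasing in $s.$ So \eqref{contr}, \eqref{jrec}, and Jensen's inequality give, for $s=d(x,x'),$
\[
j(z,x)-j(z,x')\le\omega_c(s)+\Omega(\theta s)+\Lambda(1-\Gamma(s))+\alpha\eta=\chi(s)+\alpha\eta.
\]
Thus $\eta\le\alpha\eta,$ that is, $\eta=0.$ In view of \eqref{lin} and the concavity of $\chi,$
\begin{equation}\label{modu}
|u_\alpha(z)-u_\alpha(z')|\le\chi(\W(z,z')).
\end{equation}
Moreover, $j(z,x)\le u_\alpha(z)+\chi(1)\le M+\Omega(1)+(1-\delta)\Lambda.$ Therefore
\begin{equation}\label{Lam}
\Lambda\le(M+\Omega(1))/\delta.
\end{equation}

\emph{Step 2: a bound for $M.$} Choose $s_0\in(0,1]$ with $1-\Gamma(s_0)\le\delta\delta_0/2,$ and let $n_0:=2/(\delta_0s_0^2).$ These numbers do not depend on $\alpha.$ Fix $z$ and $z'.$ By Theorem~\ref{thm:merge}(ii), $\Delta_n\le s_0$ for some $n\le n_0.$ Since $\bE k_n\le1$ and $\chi$ is a modulus, \eqref{modu} and \eqref{Lam} imply
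\[
e_n\le\chi(\Delta_n)\le\chi(s_0)\le2\Omega(1)+\delta_0M/2.
\]
By Theorem~\ref{thm:merge}(i), $\bE(\ell'_n-k_n)\le1-\delta_0.$ Since $0\le u_\alpha\le M,$ inequality \eqref{comp} yields
\[
u_\alpha(z')-u_\alpha(z)\le n_0\sup c+2\Omega(1)+(1-\delta_0/2)M.
\]
The supremum of the left-hand side over $z$ and $z'$ is $M.$ Hence $M\le2(n_0\sup c+2\Omega(1))/\delta_0.$ By \eqref{Lam}, $\Lambda$ is also bounded uniformly in $\alpha.$ The remaining assertions follow from \eqref{lin} and \eqref{modu}.
\end{proof}

\subsection{Locally contracting hidden chains}

\begin{theorem}[Relative values under drift and local contraction]\label{thm:lc}
Let Assumption~\textbf{LC} hold. Then, for all $\alpha\in[0,1)$ and $z,z'\in\P_V,$
\[
|u_\alpha(z)|\le Cz(V)^{1/2},\qquad|u_\alpha(z)-u_\alpha(z')|\le C\,(z(V)+z'(V))\,\W(z,z')^{1/16}.
\]
\end{theorem}

\begin{proof}
Fix $\alpha$ and write $M=M_\alpha.$

\emph{Step 1: return to $Z_*.$} Let $\tau$ be the first epoch at which $z_t\in Z_*$ under $\pi^z.$ Set $\gamma_1:=(\gamma+2b/R)^{1/2}<1.$ By \eqref{mom} and Jensen's inequality,
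\[
\E_z^{\pi^z}[z_t(V)^{1/2};\,\tau>t]\le\gamma_1^tz(V)^{1/2}.
\]
Also, $|\bar c(z_t,a_t)-w_\alpha|\le Cz_t(V)^{1/2}.$ Iterate the equality in \eqref{dp} up to $\min\{\tau,n\},$ and let $n\to\infty.$ The terminal term on $\{\tau>n\}$ vanishes in the limit, and $0\le u_\alpha(z_\tau)\le M.$ We obtain
\begin{equation}\label{growth}
-Cz(V)^{1/2}\le u_\alpha(z)\le M+Cz(V)^{1/2},\qquad z\in\P_V.
\end{equation}

\emph{Step 2: an estimate for $e_n.$} Let $J:=z(V)+z'(V).$ Define
\[
p:=k_n\ell_{n+1}/\ell_n,\qquad p':=k_n\ell'_{n+1}/\ell'_n,
\]
with $p=p'=0$ where $k_n=0.$ Multiplying \eqref{dp} by $k_n$ and integrating gives
\begin{equation}\label{en}
e_n\le\bE\big[k_n(\bar c(z'_n,a_n)-\bar c(z_n,a_n))\big]+\alpha\bE\big[p'u_\alpha(z'_{n+1})-p\,u_\alpha(z_{n+1})\big].
\end{equation}
An optimal coupling shows that the difference of the costs is at most $c_0[\W(z_n,z_n')(z_n(V)+z_n'(V))]^{1/2}.$ By \eqref{mom} and the Cauchy--Schwarz inequality, the first term in \eqref{en} is at most $C(J\Delta_n)^{1/2}.$

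We now replace $p$ and $p'$ with $k_{n+1}$ in the second term. Almost surely, $p\le\ell_{n+1}$ and $p'\le\ell_{n+1}',$ and at least one of these inequalities is an equality. So $k_{n+1}$ lies between $p$ and $p',$ and
\[
|p-k_{n+1}|\le\min\{|p-p'|,\ell_{n+1}\},\qquad|p'-k_{n+1}|\le\min\{|p-p'|,\ell'_{n+1}\}.
\]
For $B\in\F_{n+1},$ the function $K^{a_n}\mathbf 1_B$ is $L_1$-Lipschitz by Lemma~\ref{lm:one} and the bound $\psi(s)\le L_1s.$ Hence
\[
\big|\bE[(p-p')\mathbf 1_B]\big|=\big|\bE[k_n(z_n-z_n')(K^{a_n}\mathbf 1_B)]\big|\le L_1\Delta_n,
\]
and $\bE|p-p'|\le2L_1\Delta_n.$ By \eqref{mom} and \eqref{growth},
\begin{align*}
\bE\big[|p-k_{n+1}|\,|u_\alpha(z_{n+1})|\big]
&\le C(1+M)\big(\bE|p-p'|\big)^{1/2}\big(\bE[\ell_{n+1}z_{n+1}(V)]\big)^{1/2}\\
&\le C(1+M)(J\Delta_n)^{1/2}.
\end{align*}
The same bound holds for the primed quantities. Thus \eqref{en} implies
\[
e_n\le\alpha e_{n+1}+C(1+M)(J\Delta_n)^{1/2}.
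\]
The sequence $\{e_n\}$ is bounded and $\alpha<1.$ Iterating and using Theorem~\ref{thm:merge}(iii), we get
\begin{equation}\label{ebound}
e_n\le C(1+M)\,J\,\rho^{n/2}\,\W(z,z')^{1/16},\qquad n=0,1,\ldots.
\end{equation}

\emph{Step 3: a bound for $M.$} Let $z,z'\in Z_*.$ Then $J\le R$ and $v_{n,1}^\pi(z')\le Cn.$ By Theorem~\ref{thm:merge}(i), $\bE(\ell_n'-k_n)\le1-\delta_0/4.$ Substitute \eqref{growth} and \eqref{ebound} into \eqref{comp}, use \eqref{mom}, and take the supremum over $z,z'\in Z_*.$ This gives
\[
M\le C(1+n)+C(1+M)\rho^{n/2}+(1-\delta_0/4)M.
\]
Choose $n$ with $C\rho^{n/2}\le\delta_0/8.$ Then $M$ is bounded uniformly in $\alpha.$ The theorem follows from \eqref{growth} and from \eqref{ebound} with $n=0,$ because $e_0=u_\alpha(z')-u_\alpha(z).$
\end{proof}

\section{Average-Cost Optimality Equations}\label{sec:acoe}

\begin{theorem}[ACOE for POMDPs]\label{thm:acoe}
Let Assumption~\textbf{PW} and one of Assumptions~\textbf{UC} and \textbf{LC} hold. Then there are a number $w,$ a Borel function $u$ on $\P_V,$ and a Borel map $\phi:\P_V\to\A$ with the following properties:
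\begin{itemize}
\item[\rm(i)] $u$ is the pointwise limit of $u_{\alpha_n}$ for some sequence $\alpha_n\uparrow1,$ it is continuous on each set $\{z:z(V)\le N\},$ and $|u(z)|\le Cz(V)^{1/2};$
\item[\rm(ii)] the ACOE \eqref{acoe} holds on $\P_V,$ and the minimum is attained at $\phi(z);$
\item[\rm(iii)] the policy $a_t=\phi(z_t)$ is average-cost optimal, and for all $z\in\P_V$ and $N\ge1$
\[
w_1(z)=w,\qquad|v_{N,1}(z)-Nw|\le Cz(V)^{1/2}.
\]
\end{itemize}
In particular, under Assumption~\textbf{UC} the function $u$ is bounded and continuous on $\P(\X).$
\end{theorem}

\begin{remark}
Under Assumption~\textbf{UC}, Theorem~\ref{thm:uc} verifies Assumptions~\textbf{B} and \textbf{EC} of \cite{FKL}, and hence \textbf{LEC}, for the belief MDP. For unbounded $V,$ the functions $u_\alpha$ need not be continuous on $\P_V.$ The proof below uses lower semi-equicontinuity instead.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:acoe}]
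(i) By Theorems~\ref{thm:uc} and \ref{thm:lc}, $|u_\alpha(z)|\le Cz(V)^{1/2},$ and the family $\{u_\alpha\}$ is equicontinuous on each of the separable sets $\{z:z(V)\le N\}.$ A diagonal argument gives $\alpha_n\uparrow1$ such that $w_{\alpha_n}\to w$ and $u_{\alpha_n}\to u$ pointwise on $\P_V.$ The limit has the stated properties.

(ii) By \eqref{dcoe}, \eqref{mom}, and dominated convergence,
\begin{equation}\label{le}
w+u(z)\le\bar c(z,a)+\int u(z')\,q(dz'|z,a),\qquad z\in\P_V,\ a\in\A.
\end{equation}

For $\ee>0$ let $f_n(z):=u_{\alpha_n}(z)+\ee z(V).$ These functions are uniformly bounded below. They are also lower semi-equicontinuous on $\P_V.$ Indeed, fix $z,$ and choose $N\ge z(V)$ such that $\ee t-Ct^{1/2}\ge\sup_nf_n(z)$ for $t>N.$ Then $f_n(z')\ge f_n(z)$ whenever $z'(V)>N.$ On the set $\{z':z'(V)\le N\},$ the functions $u_{\alpha_n}$ are equicontinuous and $z'\mapsto z'(V)$ is lower semi-continuous.

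Fix $z$ and pass to a subsequence along which $a^{(n)}:=\phi_{\alpha_n}(z)$ converges to some $a^*.$ The probabilities $q(\cdot|z,a^{(n)})$ converge weakly to $q(\cdot|z,a^*).$ All these measures are concentrated on $\P_V,$ so the convergence also holds in this subspace. Theorem~\ref{thm:fatou} and \eqref{mom} give
\[
\liminf_n\int u_{\alpha_n}(z')\,q(dz'|z,a^{(n)})\ge\int u(z')\,q(dz'|z,a^*)-\ee(\gamma z(V)+b).
\]
The integrals on the left are bounded in $n,$ and $\ee$ is arbitrary. Since $\bar c$ is lower semi-continuous, \eqref{dcoe} implies
\[
w+u(z)\ge\bar c(z,a^*)+\int u(z')\,q(dz'|z,a^*).
\]
Together with \eqref{le}, this proves \eqref{acoe}.

The function $\lim_nf_n$ is lower semi-continuous and bounded below. So its integral with respect to $q(\cdot|z,a)$ is lower semi-continuous in $a.$ By \eqref{mom}, this integral converges to $\int u(z')\,q(dz'|z,a)$ uniformly in $a$ as $\ee\downarrow0.$ Thus the expression minimized in \eqref{acoe} is Borel in $(z,a)$ and lower semi-continuous in $a.$ Since $\A$ is compact, it has a Borel minimizer $\phi$ \cite{BP}.

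(iii) Iterating \eqref{acoe} gives $v^\pi_{N,1}(z)\ge Nw+u(z)-\E_z^\pi u(z_N)$ for every policy $\pi,$ with equality for the policy defined by $\phi.$ By (i) and \eqref{mom}, $\E_z^\pi|u(z_N)|\le Cz(V)^{1/2}.$ This proves (iii).
\end{proof}

\begin{corollary}[Necessary and sufficient condition]\label{cor:iff}
Fix $\theta\in(0,1)$ and a modulus $\omega\le1.$ Consider the class of POMDPs that satisfy Assumption~\textbf{PW}, satisfy \eqref{contr} and \eqref{obs} for all $x,x',$ and have bounded costs that are Lipschitz in $x$ uniformly in $a.$ The following statements are equivalent:
\begin{itemize}
\item[\rm(i)] $\omega(\theta)<1$ and $\int_0^1\omega(s)s^{-1}ds<\infty;$
\item[\rm(ii)] for each POMDP in the class, $\sup_{\alpha}[v_\alpha(z)-\inf v_\alpha]<\infty$ for all $z\in\P(\X);$
\item[\rm(iii)] for each POMDP in the class, the ACOE has a bounded continuous solution;
\item[\rm(iv)] for each POMDP in the class, the ACOE has a bounded Borel solution.
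\end{itemize}
\end{corollary}

\begin{proof}
Since $\omega$ is monotone, the integral in (i) is finite if and only if $\sum_n\omega(\theta^n)<\infty.$ So (i) means that $\delta>0.$ In this case Assumption~\textbf{UC} holds, and Theorems~\ref{thm:uc} and \ref{thm:acoe} give (ii)--(iv).

If $\delta=0,$ then (ii) fails by \eqref{lower}. Suppose that the POMDP of Example~\ref{ex} has a bounded Borel solution $(w,u)$ of \eqref{acoe}. Comparing \eqref{acoe} with \eqref{dcoe} gives
\[
\sup(v_\alpha-u)\le w+(1-\alpha)\sup|u|+\alpha\sup(v_\alpha-u),
\]
and the symmetric bound for $\inf(v_\alpha-u).$ Hence $|v_\alpha-w/(1-\alpha)|\le2\sup|u|,$ which contradicts \eqref{lower}. So (iii) and (iv) fail as well.
\end{proof}

\begin{remark}
Corollary~\ref{cor:iff} concerns the whole class. An individual POMDP with $\delta=0$ may have a bounded solution, for example when its cost is constant. We do not know whether the Lipschitz condition on $\omega$ in Assumption~\textbf{LC} can be dropped.
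\end{remark}

\section{Applications to Nonlinear State-Space Models}\label{sec:appl}

Let $\X$ be a separable Banach space with a norm $|\cdot|,$ and let $\A$ be compact. Consider the system
\[
x_{t+1}=F(x_t,a_t,\xi_{t+1}),\qquad y_{t+1}=G(x_{t+1})+\eta_{t+1}.
\]
Here $\{\xi_t\}$ and $\{\eta_t\}$ are independent i.i.d.\ sequences, independent of $x_0,$ and $\eta_t$ is a nondegenerate Gaussian vector in $\mathbf R^k.$ The map $F$ is Borel and is continuous in $(x,a).$

\begin{corollary}[ACOE for contracting systems with Gaussian sensor noise]\label{cor:ss}
Let $p\ge1,$ and let the following conditions hold:
\begin{itemize}
\item[\rm(i)] $|F(x,a,\xi)-F(x',a,\xi)|\le\theta|x-x'|$ for some $\theta\in(0,1),$ and $\sup_a\E|F(0,a,\xi_1)|^{2p}<\infty;$
\item[\rm(ii)] $G:\X\to\mathbf R^k$ is Lipschitz;
\item[\rm(iii)] $c$ is lower semi-continuous, $0\le c(x,a)\le C(1+|x|^p),$ and
\[
|c(x,a)-c(x',a)|\le C|x-x'|(1+|x|+|x'|)^{p-1}.
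\]
\end{itemize}
Then statements (i)--(iii) of Theorem~\ref{thm:acoe} hold with $V(x)=1+|x|^{2p}.$
\end{corollary}

\begin{proof}
By convexity,
\[
|F(x,a,\xi)|^{2p}\le\theta|x|^{2p}+(1-\theta)^{1-2p}|F(0,a,\xi)|^{2p}.
\]
So Assumption~\textbf{C}(i) holds with $\gamma=\theta$ and some $b.$ Fix $R>2b/(1-\gamma)$ and a number $D$ larger than the norm diameter of $S.$ Let $d(x,x'):=\min\{1,|x-x'|/D\}.$ Then $d<1$ on $S\times S.$ Driving two states with the same noise proves Assumption~\textbf{C}(ii).

Let $\Phi$ be the standard normal distribution function. There is $L_0$ such that, whenever $s=d(x,x')<1,$ the total variation distance between the two observation laws is at most $\omega_0(s):=2\Phi(L_0s)-1.$ Thus \eqref{obs} holds for all pairs with $\omega(s):=1-(1-s)(1-\omega_0(s)).$ This modulus is Lipschitz and $\omega(\theta)<1,$ so $\delta>0.$

Condition (iii) implies the cost bounds in Assumption~\textbf{LC}: use the bound on increments when $d<1$ and the growth bound when $d=1.$ Assumption~\textbf{PW} follows from the continuity of $F$ and from \eqref{obs}. Hence Theorem~\ref{thm:acoe} applies.
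\end{proof}

In Corollary~\ref{cor:ss}, the state noise may be discrete, finite-dimensional, or absent. The Lipschitz constant of $G$ may be arbitrarily large relative to the observation noise. For example, after passing to an equivalent norm, the corollary with $p=2$ covers linear systems whose state operator has spectral radius below one, with compact control sets, state noise with a finite fourth moment, Lipschitz sensors, and nonnegative quadratic costs.

\end{document}
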